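# UNIFORM ASYMPTOTIC REGULARITY OF DUAL AVERAGES OF TWO GENERALIZED PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be intersecting closed convex sets in a uniformly convex and uniformly smooth Banach space. We ask whether the dual average $U=J^{-1}(\beta J+\gamma J\Pi_A+\delta J\Pi_B)$ of their generalized projections is uniformly asymptotically regular on bounded sets. We prove that it is, with an explicit bound on the residual, whenever an integral built from two moduli of the space diverges. In every infinite-dimensional $L^p$ with $1<p<\infty$ and $p\ne2$, the property fails for two cones that meet only at the origin. In the Orlicz sequence space with $M''(t)=\log^\kappa(e+1/t)$ and the Luxemburg norm, it holds for all pairs of sets if and only if $|\kappa|\le2$.

**Keywords.** Uniform asymptotic regularity; Quasi-$\phi$-nonexpansive mapping; Generalized projection; Orlicz sequence space.

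## 1. Introduction-preliminaries

Let $K$ be a nonempty closed convex subset of a real Banach space $E$, and write $F(T)$ for the fixed point set of a mapping $T:K\to K$. One calls $T$ *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in K$. It is *uniformly asymptotically regular* if this convergence is uniform on every bounded subset of $K$.

For nonexpansive mappings, averaging produces the uniform property. Building on Ishikawa [1], Edelstein and O'Brien [2] obtained the following result.

**Theorem EO.** *If $K$ is bounded, $T:K\to K$ is nonexpansive and $0<\beta<1$, then $\beta I+(1-\beta)T$ is uniformly asymptotically regular.*

The rate is $O(n^{-1/2})$ in every Banach space [3].

Suppose now that $E$ is uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
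$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Alber's generalized projection [4] sends $x$ to the minimizer $\Pi_Kx$ of $\phi(\cdot,x)$ over $K$. A mapping $T$ with $F(T)\neq\emptyset$ is *asymptotically quasi-$\phi$-nonexpansive* if there are numbers $k_n\to1$ with $\phi(z,T^nx)\le k_n\phi(z,x)$ for all $z\in F(T)$, $x\in K$ and $n\geq1$. It is *quasi-$\phi$-nonexpansive* if one can take $k_n=1$.

Uniform asymptotic regularity is a common hypothesis in convergence theorems for this class; see [5,6]. The theorem of Lv [6] may be summarized as follows.

**Theorem L.** *Let $T,S:K\to K$ be asymptotically quasi-$\phi$-nonexpansive and uniformly asymptotically regular, with closed graphs and with $F(T)\cap F(S)$ nonempty and bounded. Under the parameter conditions of [6], the monotone projection method built on*
$$z_n=J^{-1}(\beta_nJx_n+\gamma_nJT^nx_n+\delta_nJS^nx_n)$$
*converges strongly to $\Pi_{F(T)\cap F(S)}x_1$.*

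Remark 2.2 of [6] proposes the spaces $L^p$ as an application. One would like to know which mappings of these spaces satisfy the regularity hypothesis. A single generalized projection does, because it is idempotent. The next case is the step $z_n$ itself, with $T=\Pi_A$, $S=\Pi_B$ and constant weights:
$$Ux=J^{-1}(\beta Jx+\gamma J\Pi_Ax+\delta J\Pi_Bx).\tag{1.1}$$
Throughout, $A$ and $B$ are closed convex sets with $A\cap B\ne\emptyset$, and the weights satisfy $\beta\ge0$, $\gamma,\delta>0$ and $\beta+\gamma+\delta=1$.

*Is $U$ uniformly asymptotically regular, as Theorem EO suggests?*

Pointwise asymptotic regularity of such averages and of products of projections is classical [7,8]. For Bregman strongly nonexpansive mappings, Pischke and Kohlenbach [9] obtained uniform rates of metastability, which locate long blocks of small steps but allow large steps afterwards. Rates of convergence are known under further assumptions. Bargetz and Medjic [10] treat regular pairs of subspaces, and Peyré [11] treats entropic projections with bounded dual iterates. In a different setting, Cai et al. [12] showed that optimistic multiplicative weights has no last-iterate rate uniform over matrix games. We have not found the question above in the literature.

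To answer it, define for $\varepsilon>0$
$$\lambda(\varepsilon)=\sup_{\|x\|,\|y\|\le1}\frac{\|x-y\|}{\sqrt{\phi(x,y)+\varepsilon}},\qquad \lambda^*(\varepsilon)=\sup_{\|x\|,\|y\|\le1}\frac{\|Jx-Jy\|}{\sqrt{\phi(x,y)+\varepsilon}},$$
and $\Lambda=\max\{1,\lambda\lambda^*\}$. These functions are nonincreasing. We show that the answer is yes for all pairs $A,B$ if
$$\int_0^1\frac{d\varepsilon}{\varepsilon\Lambda(\varepsilon)}=\infty.\tag{1.2}$$
We also show that the answer is no in every infinite-dimensional $L^p$ with $1<p<\infty$ and $p\neq2$. The two arguments meet in a scale of Orlicz spaces, where they give an exact threshold.

Our counterexample uses a cone generated by a curve that runs through the coordinates, an idea due to Hundal [13]. Here the orbit must accelerate along the curve, which nonexpansiveness forbids in a Hilbert space. We obtain the acceleration from very small auxiliary coordinates that change the local curvature of the norm.

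The rest of this section collects the tools. Section 2 contains the main results and their consequences. We write $c,C$ for positive constants that may change from line to line, and $X\asymp Y$ for $cY\le X\le CY$.

**Lemma 1.1.** [4] *A point $a\in K$ equals $\Pi_Kx$ if and only if $\langle y-a,Jx-Ja\rangle\le0$ for all $y\in K$. In that case $\phi(y,a)+\phi(a,x)\le\phi(y,x)$ for all $y\in K$.*

**Lemma 1.2.** [14] *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

Define the *residual* by $q(x)=\gamma\phi(\Pi_Ax,x)+\delta\phi(\Pi_Bx,x)$. The next facts are standard.

**Lemma 1.3.** *For $x,y\in E$ and $z\in A\cap B$,*
$$\phi(y,Ux)\le\beta\phi(y,x)+\gamma\phi(y,\Pi_Ax)+\delta\phi(y,\Pi_Bx),\qquad \phi(z,Ux)\le\phi(z,x)-q(x).\tag{1.3}$$
*If $\{x_n\}$ is bounded and $q(x_n)\to0$, then $\|Ux_n-x_n\|\to0$. The mapping $U$ is continuous, quasi-$\phi$-nonexpansive and asymptotically regular, and $F(U)=A\cap B$.*

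**Proof.** Convexity of the squared dual norm gives the first inequality, and Lemma 1.1 then gives the second. The next assertion follows from Lemma 1.2 and the uniform continuity of $J$ and $J^{-1}$ on bounded sets. By Lemma 1.1, the projections $a,a'$ of $x,x'$ onto $A$ satisfy
$$\phi(a,a')+\phi(a',a)\le2\langle a-a',Jx-Jx'\rangle,$$
and likewise for $B$. This yields continuity. Finally, (1.3) shows that $q$ vanishes on $F(U)$ and is summable along each orbit. ∎

For $\kappa\in\mathbb R$, let $M_\kappa$ be the even function with
$$M_\kappa(0)=M_\kappa'(0)=0,\qquad M_\kappa''(t)=\log^\kappa(e+1/t)\quad(t>0).$$
For $M=M_\kappa$ or $M(t)=|t|^p$ with $1<p<\infty$, let $\ell_M$ carry the Luxemburg norm. Its unit sphere is $\{x:\sum_kM(x_k)=1\}$. This norm is smooth, and on the unit sphere
$$Jx=\frac{M'(x)}{\langle x,M'(x)\rangle},\qquad\text{where } M'(x)=(M'(x_k))_k.\tag{1.4}$$
Estimates of the following kind go back to Maleev and Troyanski [15]. We prove the form that we need.

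**Lemma 1.4.** *The space $\ell_{M_\kappa}$ is uniformly convex and uniformly smooth, and $\Lambda(\varepsilon)\le C\log^{|\kappa|/2}(e+1/\varepsilon)$ for $0<\varepsilon\le1$.*

**Proof.** Write $M=M_\kappa$, $w=M''$, $\kappa_\pm=\max\{\pm\kappa,0\}$ and $L=\log(e+1/\varepsilon)$. For $t>0$ and $0<\theta\le1$,
$$(1+\log(1/\theta))^{-\kappa_-}\le \frac{w(\theta t)}{w(t)}\le(1+\log(1/\theta))^{\kappa_+}.\tag{1.5}$$
Integration gives $M'(t)\asymp tw(t)$ and $M(t)\asymp t^2w(t)$ for $t>0$. For real $s\ne t$ it also gives
$$\frac{M(s)-M(t)-M'(t)(s-t)}{(s-t)^2}\asymp\frac{M'(s)-M'(t)}{s-t}\asymp w(|s|+|t|).$$
Let $x\ne y$ be unit vectors and put $\zeta_k=|x_k|+|y_k|$. Since $1\le\langle y,M'(y)\rangle\le C$, formula (1.4) yields
$$\phi(x,y)\asymp\sum_{\zeta_k>0} w(\zeta_k)(x_k-y_k)^2.$$

Put $t=\|x-y\|$ and $h=(x-y)/t$. As $\sum M(\zeta_k/4)\le1/2$, the indices with $|h_k|>\zeta_k/4$ carry at least half of $\sum M(h_k)=1$. For these indices $t|h_k|\le\zeta_k\le4|h_k|$. Hence (1.5) gives $\phi(x,y)\ge ct^2\log^{-\kappa_-}(e+1/t)$. Considering $t\le\sqrt\varepsilon$ and $t>\sqrt\varepsilon$ separately, we get
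$$\|x-y\|\le CL^{\kappa_-/2}\sqrt{\phi(x,y)+\varepsilon}.\tag{1.6}$$

Now let $h$ be any unit vector, and consider $\sum|h_k||x_k-y_k|w(\zeta_k)$. Where $\zeta_k\ge\varepsilon|h_k|$, we have $w(\zeta_k)h_k^2\le C(L^{\kappa_+}M(h_k)+M(\zeta_k))$. By the Cauchy–Schwarz inequality, these indices contribute at most $CL^{\kappa_+/2}\sqrt{\phi(x,y)}$. The other indices contribute at most
$$C\sum|h_k|M'(\varepsilon|h_k|)\le C\varepsilon L^{\kappa_+}\le C\sqrt\varepsilon .$$
Therefore
$$\|Jx-Jy\|\le2\|M'(x)-M'(y)\|\le CL^{\kappa_+/2}\sqrt{\phi(x,y)+\varepsilon}.\tag{1.7}$$

Estimates (1.6) and (1.7) extend to the unit ball, because $\phi(rx,sy)=(r-s)^2+rs\,\phi(x,y)$ for $r,s\ge0$. This proves the bound on $\Lambda$. For $m=(x+y)/\|x+y\|$ we have $\phi(x,m)+\phi(y,m)=4-2\|x+y\|$, so (1.6) implies uniform convexity. Since $\phi(x,y)\le2\|x-y\|$ on the sphere, (1.7) shows that $J$ is uniformly continuous there. This implies uniform smoothness. ∎

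## 2. Main results

**Theorem 2.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $U$ be given by (1.1). If $z\in A\cap B$ and $\|x\|,\|z\|\le R$, then*
$$q(U^nx)\le18R^2\exp\Big(-\frac1{49}\int_{1/n^2}^1\frac{d\varepsilon}{\varepsilon\Lambda(\varepsilon)}\Big),\qquad n\ge1.$$
*In particular, $U$ is uniformly asymptotically regular if (1.2) holds.*

**Proof.** By homogeneity we may take $R=1/3$. Put $x_j=U^jx$, $a_j=\Pi_Ax_j$, $b_j=\Pi_Bx_j$ and $q_j=q(x_j)$. Since $\phi(z,x)\le4/9$, Lemmas 1.1 and 1.3 show that all these points lie in the unit ball and that $\sum q_j\le4/9$.

First, we use an earlier iterate as an approximate common point. Lemma 1.1 gives
$$\begin{aligned}\phi(x_i,a_j)&=\phi(x_i,x_j)-\phi(a_j,x_j)+2\langle x_i-a_j,Jx_j-Ja_j\rangle\\&\le\phi(x_i,x_j)-\phi(a_j,x_j)+2\|x_i-a_i\|\,\|Jx_j-Ja_j\|,\end{aligned}$$
and the same holds for $B$. By (1.3) and the Cauchy–Schwarz inequality, for all $\varepsilon,\varepsilon'>0$,
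$$\phi(x_i,x_{j+1})\le\phi(x_i,x_j)-q_j+2\lambda(\varepsilon)\lambda^*(\varepsilon')\sqrt{q_i+\varepsilon}\,\sqrt{q_j+\varepsilon'}.\tag{2.1}$$

Fix $n$ with $q_n>0$. For $1\le k\le n$, put
$$\varepsilon_k=\frac{q_n}{k^2},\qquad r_k=\sqrt{q_{n+1-k}+\varepsilon_k},\qquad P_k=\sum_{l\le k}r_l,\qquad Q_k=\sum_{l\le k}r_l^2,\qquad \omega_k=\frac1{\Lambda(\varepsilon_k)}.$$
The numbers $\omega_k\in(0,1]$ are nonincreasing. Take $i=n+1-k$, and sum (2.1) over $i\le j\le n$ with $\varepsilon=\varepsilon_k$ and $\varepsilon'=\varepsilon_{n+1-j}$. This gives $\sum_{j=i}^nq_j\le2r_kP_k/\omega_k$. Since $Q_k\le3\sum_{j=i}^nq_j$, we obtain
$$\omega_kQ_k\le6r_kP_k.\tag{2.2}$$

Next, we show that (2.2) forces $Q_k$ to grow. Let $k\ge2$, $s=r_k/P_k$ and $t=r_k^2/Q_k$. Then $t\ge\omega_ks/6$ by (2.2), and $t\ge s^2$ because $Q_k\le P_k^2$. If $s\le3/4$, then
$$-\log(1-t)\ge\omega_ks/6\ge-(\omega_k/12)\log(1-s).$$
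If $s\ge3/4$, then $1-t\le2(1-s)\le(1-s)^{1/2}$. In both cases,
$$12\log(Q_k/Q_{k-1})\ge\omega_k\log(P_k/P_{k-1}).$$
Also, $P_k^2\ge\sum_{l\le k}r_lP_l\ge k\omega_kP_1^2/6$ by (2.2). Set $\omega_{n+1}=0$ and sum by parts:
$$24\log\frac{Q_n}{Q_1}\ge\sum_{k=1}^n(\omega_k-\omega_{k+1})\log\frac{k\omega_k}6\ge\sum_{k=2}^n\frac{\omega_k}k-3.$$
The last step uses $\sum(\omega_k-\omega_{k+1})\log\omega_k\ge\int_0^{\omega_1}\log u\,du\ge-1$.

Finally, let $W$ denote the integral in the statement. By monotonicity and $\Lambda\geq1$,
$$\sum_{k=2}^n\frac{\omega_k}k\ge\frac12\int_{q_n/(n+1)^2}^{q_n/4}\frac{d\varepsilon}{\varepsilon\Lambda(\varepsilon)}\ge\frac12\Big(W-\log\frac4{q_n}\Big).$$
As $Q_1=2q_n$ and $Q_n\le4/3$, it follows that $49\log(1/q_n)\ge W-8$. Thus $q_n\le2e^{-W/49}$, which is the required estimate. The last assertion follows from Lemma 1.3. ∎

**Theorem 2.2.** *Let $E=\ell^p$ with $1<p<\infty$ and $p\ne2$, or let $E=\ell_{M_\kappa}$ with $|\kappa|>2$. There are closed convex cones $A,B\subset E$ with $A\cap B=\{0\}$ such that, for every choice of weights in (1.1),*
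$$\inf_{n\ge0}\ \sup_{\|x\|\le1}\|U^{n+1}x-U^nx\|>0.$$

**Proof.** Let $M(t)=|t|^p$ or $M=M_\kappa$, with $p=2$ in the second case, and put $w=M''$. On $(0,\infty)$ the function $w$ is monotone, $xw(x)\asymp M'(x)$, and $w(x)\asymp w(y)$ whenever $x\asymp y$. There is also $\nu>0$ such that each of the functions $\Phi(x)=x,\ M(x),\ M'(x),\ xM'(x)$ satisfies
$$|\Phi(x)|+|x\Phi'(x)|+|x^2\Phi''(x)|\le Cx^\nu\tag{2.3}$$
on bounded subsets of $(0,\infty)$.

Fix $\eta\in(0,1/2)$. In the Orlicz case, take it so small that $(1-\eta)|\kappa|\ge2+5\eta$. For $t\le-2$, define
$$b(t)=|t|^{-1-2\eta},\qquad\vartheta(t)=|t|^{-1-\eta},\qquad v(t)=e^{2t}M'(e^{2t})/\vartheta(t).$$
The logarithms of these functions have bounded derivatives. The functions $b$ and $\vartheta$ are increasing, $\vartheta$ is integrable, and $v$ decays exponentially as $t\to-\infty$. In the orbits constructed below, $v$ will be the order of the step length, and $\vartheta v$ will bound the loss of norm in one step.

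Let $H(t)$ and $h(t)$ be the two numbers $\exp(-|t|^\eta)$ and $e^t$, labelled so that $w(H)\ge w(h)$. Our assumption on $E$ enters only through the estimate
$$w(h)/w(H)\le C|t|^{-2-5\eta}=Cb^2|t|^{-\eta}.\tag{2.4}$$
All estimates below are for sufficiently negative $t$. When no argument is shown, $b,\vartheta,v$ are evaluated at $t$.

*Step 1. Construction of the cones.*

Let $f(r)=\exp(-1/(4-r^2))$ for $|r|<2$ and $f(r)=0$ otherwise. Put $\chi(r)=f(r/30)$. Choose smooth nonnegative functions $\psi,V_0,V_1$ such that:

- $\psi\le1$, $\psi=1$ on $[2,3]$, and $\psi$ vanishes outside $[1,4]$;
- $V_0$ and $V_1$ vanish outside $[-50,50]$, and $V_0(r)=r^2$ on $[-40,40]$;
- $V_1$ is convex on $[-40,40]$, vanishes on $[-5,5]$, and is at least $1$ for $6\le|r|\le40$.

Fix a sufficiently negative $T_0$. Let $\mathcal I$ be the set of pairs $i=(\ell,\xi)$ with
$$\ell\in\{1,\tfrac12,\tfrac14,\dots\},\qquad \xi\in\ell\mathbb Z,\qquad \xi\le T_0,\qquad \ell\ge b(\xi).$$
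With $r=r_i(t)=(\xi-t)/\ell$, define
$$m_i(t)=\chi(r)\,h(\xi)^{1-\psi(r)}H(\xi)^{\psi(r)},\qquad G_i(t)=b(\xi)V_0(r)+\ell\log|\xi|\,V_1(r),$$
$$u_i(t)=\alpha_iG_i(t),\qquad \alpha_i=\Big(\frac{v(\xi)}{b(\xi)\,w(H(\xi))}\Big)^{1/2}.$$
These functions vanish unless $|r|<60$. For a given $t$, this leaves $O(\log|t|)$ indices, all with $|\xi-t|<60$.

Since $w(H(\xi))\ge w(e^\xi)$, we have $\alpha_i\le|\xi|^Ce^{3\xi/2}$. Hence $0\le u_i\le m_i/2$ when $T_0$ is sufficiently negative. Moreover, for $|r|<60$ we can write $m_i\pm u_i=\chi(r)W(t)$, where
$$0<W\le2\exp(-|\xi|^\eta),\qquad |W'|+|W''|\le|t|^CW.$$
The function $\chi^\nu(|\chi'/\chi|^2+|\chi''/\chi|)$ is bounded and tends to $0$ at $\pm60$. By (2.3), each $\Phi(m_i\pm u_i)$ is therefore $C^2$ in $t$. Together with its first two derivatives, it decays faster than every power of $|t|$, uniformly in $i$.

Index the coordinates of $E$ by $\mathbb Z$, two copies of $\mathcal I$, and one further index $*$. For $t\le T_0$, put
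$$a(t)=\Big(\big(N(t)f(j-t)\big)_{j\in\mathbb Z},\ \big(m_i(t)+u_i(t),\,m_i(t)-u_i(t)\big)_{i\in\mathcal I},\ e^{2t}\Big),$$
where $N(t)>0$ is chosen so that $\|a(t)\|=1$. The function $\sum_jM(Nf(j-t))$ is $C^2$ in $(N,t)$, is periodic in $t$, and has positive derivative in $N$. By the implicit function theorem, $N(t)\asymp1$ and $N',N''$ are bounded.

Let $\mathcal S$ interchange the two coordinates of each pair and change the sign of coordinate $*$. It acts isometrically on $E$ and $E^*$ and commutes with $J$. Let $A$ be the closed convex cone generated by $\{a(s):s\le T_0\}$, and put $B=\mathcal SA$.

Every coordinate of $a(s)$ other than $*$ vanishes outside a bounded interval of $s$. Hence, for each coordinate $k$, there is $C_k$ such that $|x_k|\le C_kx_*$ for all $x\in A$. Since $x_*\le0$ on $B$, we get $A\cap B=\{0\}$.

Put $g(t)=Ja(t)$ and $z(t)=g(t)-\mathcal Sg(t)$. By (1.4), $g=M'(a)/D$, where $D(t)\asymp1$ has two bounded derivatives. For $y\in E^*$, define
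$$\|y\|_t=\|y\|+\sup_{s\le T_0}e^{2(t-s)}\max\{|\langle a(s),y\rangle|,|\langle\mathcal Sa(s),y\rangle|\}.$$
For $|s-t|\ge4$, the $\mathbb Z$-parts of $a(s)$ and $g(t)$ have disjoint supports. For $|s-t|\ge120$, the two vectors share only the coordinate $*$. The $\mathbb Z$-part of $z(t)$ is zero. The preceding bounds thus give, for $k=0,1,2$,
$$\|a^{(k)}(t)\|+\|g^{(k)}(t)\|_t\le C,\qquad\|z^{(k)}(t)\|_t\le C\vartheta^2,\tag{2.5}$$
$$|\langle a(s),g^{(k)}(t)\rangle|\le C\vartheta^2e^{2(s-t)}\qquad(|s-t|\ge4).\tag{2.6}$$

We also have
$$\langle a',g\rangle=\langle a,g'\rangle=0,\qquad\langle a',g'\rangle=D^{-1}\sum_{a_k>0}w(a_k)(a_k')^2\ge c.\tag{2.7}$$
The equalities follow from $\|a\|=\langle a,g\rangle=1$. For the inequality, take two consecutive integers within distance $1$ of $t$. The corresponding coordinates of $a$ are comparable to $1$. Their logarithmic derivatives differ by at least a positive constant, because $\log f$ is strongly concave.

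*Step 2. Estimates for $\Gamma_t(s)=\langle a(s),z(t)\rangle$.*

Primes on $\Gamma_t$ denote derivatives in $s$. We claim that, for $s\le T_0$ and $|\tau-t|\le b/2$,
$$\Gamma_t(s)\ge c\vartheta v\,e^{2(s-t)},\qquad\Gamma_t(\tau)\le C\vartheta v,\qquad-\Gamma_t'(\tau)\asymp v,\tag{2.8}$$
$$\Gamma_t''(s)\ge cv/b\qquad(|s-t|\le30b),\tag{2.9}$$
$$\Gamma_t(s)-\Gamma_t(\tau)\ge cv|s-\tau|\log|t|\qquad(30b\le|s-t|\le5).\tag{2.10}$$

Direct substitution gives
$$\Gamma_t(s)=\frac2{D(t)}\Big(\sum_i\mu_iG_i(s)+\vartheta v\,e^{2(s-t)}\Big),$$
where
$$\mu_i=\alpha_i\big[M'(m_i+u_i)-M'(m_i-u_i)\big](t).$$
If $G_i(t)=0$, then $\mu_i=0$. Otherwise $\mu_i\asymp\alpha_i^2w(m_i(t))G_i(t)>0$. This proves the first estimate in (2.8).

Call $i$ *active* if $r_i(t)\in[1,4]$, and *central* if $r_i(t)\in[2,3]$. For an active index, $V_1(r_i(t))=0$, so $\mu_i\le Cv$. For a central index, $\mu_i\asymp v$. There are at most four active indices for each $\ell$, and they satisfy $\ell\ge b(\xi)\ge b$ and $b(\xi)\le\frac32b$. Every dyadic $\ell\in[\frac32b,1]$ has a central index.

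For an inactive index, $\psi(r_i(t))=0$. Thus (2.4) gives $\mu_i\le Cvb|t|^{-\eta}\log|t|$. Only $O(\log|t|)$ indices have $\mu_i\neq0$, and for them
$$|G_i|+|G_i'|+b|G_i''|\le C\log|t|.$$
Hence the inactive indices contribute $O(vb)$ to $\Gamma_t$ and $\Gamma_t'$, and $O(v)$ to $\Gamma_t''$, uniformly in $s$.

If $|\tau-t|\le b/2$ and $i$ is active, then $r_i(\tau)\in[\frac12,\frac92]$. Therefore $G_i(\tau)\asymp b$ and $-G_i'(\tau)\asymp b/\ell$. The active indices contribute $O(vb\log|t|)=O(\vartheta v)$ to $\Gamma_t(\tau)$. Their contribution to $-\Gamma_t'(\tau)$ is comparable to $v$. The upper bound comes from the geometric series $\sum b/\ell$, and the lower bound from a central index with $\ell\in[2b,4b)$. The exponential term contributes $O(\vartheta v)$ to both quantities. This proves (2.8).

If $|s-t|\le30b$, then $r_i(s)\in[-40,40]$ for every active $i$. Hence $G_i''(s)\ge2b/\ell^2$ for these indices. The same central index now gives (2.9).

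For (2.10), consider the $V_0$-terms of the active indices, all the inactive terms, and the exponential term. Their sum is Lipschitz on $[t-5,t+5]$ with constant $Cv$. The $V_1$-terms of the active indices are nonnegative and vanish at $\tau$. Choose a dyadic $\ell$ with $10\ell\le|s-t|<20\ell$. Then $\frac32b\le\ell\le1$, and a central index of this scale has $7\le|r_i(s)|\le23$. Its $V_1$-term at $s$ is at least $cv\ell\log|t|$. Since $\ell\asymp|s-\tau|$, (2.10) follows.

*Step 3. One projection.*

Fix $\theta\in(0,1]$, and suppose that
$$Y=\rho\,(g(t)-\theta z(t))+d,\qquad\tfrac12\le\rho\le2,\qquad\|d\|_t\le\vartheta^{3/2}v.$$
We claim that, with constants depending on $\theta$,
$$\Pi_AJ^{-1}Y=\sigma a(\tau),\qquad\text{where}\quad\tau-t\asymp v,\quad|\sigma-\rho|\le C\vartheta v.\tag{2.11}$$

For $0\le\tau-t=O(v)$, (2.5) and (2.7) give
$$\langle a'(\tau),Y\rangle=-\rho(\tau-t)\langle a'(t),g'(t)\rangle-\rho\theta\,\Gamma_t'(\tau)+o(v)\qquad(t\to-\infty).$$
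By (2.8), this is positive at $\tau=t+cv$ and negative at $\tau=t+Cv$, for suitable $c$ and $C$. Let $\tau$ be a zero between these points, and put $\sigma=\langle a(\tau),Y\rangle$. By (2.7) and (2.8),
$$\sigma-\rho=\rho\langle a(\tau),g(t)-g(\tau)\rangle-\rho\theta\,\Gamma_t(\tau)+\langle a(\tau),d\rangle=O(\vartheta v).$$

Put $Z=\rho g(t)-\sigma g(\tau)+d$, so that $\|Z\|\le Cv$, and define
$$\Psi(s)=\langle a(s),Y-\sigma g(\tau)\rangle=\langle a(s),Z\rangle-\rho\theta\,\Gamma_t(s).$$
The choices of $\sigma$ and $\tau$ give $\Psi(\tau)=\Psi'(\tau)=0$. We check that $\Psi(s)\le0$ for every $s\le T_0$.

- If $|s-t|\le30b$, then (2.9) gives $\Psi''(s)\le Cv-cv/b<0$. So $\Psi\le0$ on this interval.
- If $30b\le|s-t|\le5$, then (2.10) gives $\Psi(s)\le(C-c\log|t|)\,v|s-\tau|<0$.
- If $|s-t|\ge5$, then (2.6) and the bound on $d$ give $|\langle a(s),Z\rangle|\le C\vartheta^{3/2}v\,e^{2(s-t)}$. So $\Psi(s)<0$ by (2.8).

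Thus the functional $Y-J(\sigma a(\tau))$ is nonpositive on $A$ and vanishes at $\sigma a(\tau)$. Lemma 1.1 proves (2.11).

*Step 4. The orbits.*

Put $\theta=\delta/(\gamma+\delta)$ and
$$y(t)=g(t)-\theta z(t)=\frac{\gamma g(t)+\delta\,\mathcal Sg(t)}{\gamma+\delta}.$$
Then $\mathcal Sy=g-(1-\theta)z$, so Step 3 applies to both cones. Fix a sufficiently negative $T$, depending on the weights. For any $t_0<T$, put $x=J^{-1}y(t_0)$ and $Y_n=JU^nx$. Note that $\|x\|\le1$.

We show by induction that, as long as $t_n\le T$,
$$Y_n=\rho_ny(t_n)+d_n,\qquad\tfrac12\le\rho_n\le2,\qquad\|d_n\|_{t_n}\le\vartheta(t_n)^{3/2}v(t_n).\tag{2.12}$$
This holds for $n=0$ with $\rho_0=1$ and $d_0=0$. Assume it for $n$, and write $t=t_n$ and $\rho=\rho_n$. By Step 3,
$$Y_{n+1}=\beta Y_n+\gamma\sigma_1g(\tau_1)+\delta\sigma_2\,\mathcal Sg(\tau_2),$$
where both pairs $(\sigma_j,\tau_j)$ satisfy the estimates in (2.11). Define
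$$\rho_{n+1}=\beta\rho+\gamma\sigma_1+\delta\sigma_2,\qquad t_{n+1}=\beta t+\gamma\tau_1+\delta\tau_2.$$
Then $t_{n+1}-t\asymp v$ and $|\rho_{n+1}-\rho|\le C\vartheta v$.

Taylor's formula and (2.5) give, in the norm $\|\cdot\|_t$,
$$\sigma_1g(\tau_1)=\rho g(t)+(\sigma_1-\rho)y(t)+\rho(\tau_1-t)y'(t)+O(\vartheta^2v).$$
The analogous formula holds for $\sigma_2\mathcal Sg(\tau_2)$, with first term $\rho\,\mathcal Sg(t)$. Adding these, we obtain
$$Y_{n+1}=\rho_{n+1}y(t_{n+1})+d_{n+1},\qquad d_{n+1}=\beta d_n+O(\vartheta^2v).$$
Replacing $t$ by $t_{n+1}$ changes $\|\cdot\|_t$, $\vartheta$ and $v$ by factors $1+O(v)$. Since $\beta<1$, the bound on $d_{n+1}$ in (2.12) follows when $T$ is sufficiently negative. For such $T$ we also have
$$|\rho_{n+1}-1|\le C\sum_{k\le n}\vartheta(t_k)(t_{k+1}-t_k)\le C\int_{-\infty}^{T+1}\vartheta(t)\,dt\le\frac12.$$
This completes the induction. None of the constants depends on $t_0$.

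The increments of $t_n$ are at most $1$ and are bounded below on $[t_0,T]$. So there is a last $n$ with $t_n\le T$, and it satisfies $t_n\ge T-1$ and $n\ge T-1-t_0$. By (2.5) and (2.7), $\|y'\|\ge c$. At this index, therefore,
$$\|Y_{n+1}-Y_n\|\ge(c-C\vartheta(t_n))\,v(t_n)\ge\varepsilon_0,$$
where $\varepsilon_0>0$ is independent of $t_0$.

By (1.3) with the common point $0$, $U$ maps the unit ball into itself. Since $J$ is uniformly continuous there, $\|U^{n+1}x-U^nx\|\ge\varepsilon_1>0$, again independently of $t_0$. Letting $t_0\to-\infty$ produces arbitrarily large $n$ with this property. The supremum in the statement is nonincreasing in $n$, so it is at least $\varepsilon_1$ for every $n$. ∎

**Corollary 2.3.** *Let $E=L^p$ be infinite-dimensional, with $1<p<\infty$, and fix the weights in (1.1). Then $U$ is uniformly asymptotically regular for all pairs $A,B$ if and only if $p=2$. For $p\ne2$, one can choose $A,B$ so that $T=S=U$ satisfies every assumption on the mappings in Theorem L except uniform asymptotic regularity.*

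**Proof.** For $p=2$ we have $\Lambda=1$, and Theorem 2.1 applies. For $p\ne2$, the closed span of a sequence of disjointly supported unit vectors is isometric to $\ell^p$, and $J$ maps it onto a linear subspace of $E^*$. Place the cones of Theorem 2.2 in this span. The span is then invariant under $U$, and the restriction of $U$ is the mapping of Theorem 2.2. Lemma 1.3 supplies the other assumptions, with $F(U)=\{0\}$. ∎

**Corollary 2.4.** *Let $E=\ell_{M_\kappa}$, and fix the weights in (1.1). Then $U$ is uniformly asymptotically regular for all pairs $A,B$ if and only if $|\kappa|\le2$.*

**Proof.** For $|\kappa|\le2$, Lemma 1.4 gives (1.2), and Theorem 2.1 applies. For $|\kappa|>2$, use Theorem 2.2. ∎

**Corollary 2.5.** *If $E$ is $2$-uniformly convex and $2$-uniformly smooth, then there are $C,\theta>0$, depending only on $E$, such that*
$$\|U^{n+1}x-U^nx\|\le CRn^{-\theta}$$
*whenever $n\geq1$, $z\in A\cap B$ and $\|x\|,\|z\|\le R$.*

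**Proof.** In such a space, $\phi(x,y)\asymp\|x-y\|^2\asymp\|Jx-Jy\|^2$; apply [10, Corollary 2.10] to $E$ and $E^*$. Thus $\Lambda$ is bounded and $\|Ux-x\|^2\le Cq(x)$. Theorem 2.1 gives the result. ∎

The same proofs cover alternating projections.

**Corollary 2.6.** *The product $\Pi_B\Pi_A$ is uniformly asymptotically regular whenever $E$ is uniformly convex, uniformly smooth and satisfies (1.2). It is not uniformly asymptotically regular for the cones of Theorem 2.2. Hence the equivalences in Corollaries 2.3 and 2.4 also hold for $\Pi_B\Pi_A$.*

**Proof.** Let $\{x_j\}$ be the alternating sequence and put $q_j=\phi(x_{j+1},x_j)$. For $i\ge1$, one of $x_i,x_{i+1}$ lies in $A$ and the other in $B$. Lemma 1.1 gives
$$\langle x_i-x_{j+1},Jx_j-Jx_{j+1}\rangle\le\|x_i-x_{i+1}\|\,\|Jx_j-Jx_{j+1}\|.$$
So (2.1) holds for $i\ge1$, and the rest of the proof of Theorem 2.1 is unchanged.

For the cones, start at $\mathcal Sa(t_0)$. Apply (2.11), with $\theta=1$ and $d=0$, alternately to $A$ and $B$. Each application of $\Pi_B\Pi_A$ sends $\rho\,\mathcal Sa(t)$ to $\rho'\mathcal Sa(t')$, where $t'-t\asymp v$ and $|\rho'-\rho|\le C\vartheta v$. The estimates for $\rho_n$ and for the last step in Step 4 now apply. ∎

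**Remark 2.7.** The growth condition $\Lambda(\varepsilon)=O(\log^s(1/\varepsilon))$ guarantees uniform asymptotic regularity for $s\le1$. By Lemma 1.4 and Theorem 2.2, it does not do so for any $s>1$. In this sense (1.2) is sharp, although we do not claim that it is necessary in each individual space. Theorem 2.2 concerns the hypothesis of Theorem L and does not assert that the monotone projection method diverges.

## References

[1] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65-71.

[2] M. Edelstein, R.C. O'Brien, Nonexpansive mappings, asymptotic regularity and successive approximations, J. London Math. Soc. (2) 17 (1978), 547-554.

[3] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757-772.

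[4] Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: A.G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15-50.

[5] P.K. Anh, D.V. Hieu, Parallel and sequential hybrid methods for a finite family of asymptotically quasi $\phi$-nonexpansive mappings, arXiv:1510.08165.

[6] S. Lv, Monotone projection methods for fixed points of asymptotically quasi-$\phi$-nonexpansive mappings, J. Nonlinear Funct. Anal. 2015 (2015), Article ID 7.

[7] S. Reich, A weak convergence theorem for the alternating method with Bregman distances, in: A.G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 313-318.

[8] F. Kohsaka, W. Takahashi, Block iterative methods for a finite family of relatively nonexpansive mappings in Banach spaces, Fixed Point Theory Appl. 2007 (2007), Article ID 21972.

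[9] N. Pischke, U. Kohlenbach, Effective rates for iterations involving Bregman strongly nonexpansive operators, Set-Valued Var. Anal. 32 (2024).

[10] C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, arXiv:1905.00605.

[11] G. Peyré, Robust sublinear convergence rates for iterative Bregman projections, arXiv:2602.01372.

[12] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, arXiv:2406.10631.

[13] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[14] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938-945.

[15] R.P. Maleev, S.L. Troyanski, On the moduli of convexity and smoothness in Orlicz spaces, Studia Math. 54 (1975), 131-141.
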